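# Kiefer's rates for quantile estimators under negative regression dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For negatively associated samples, Dudek and Kuczmaszewska obtained a Bahadur representation of eight quantile estimators with a remainder bound larger than the linear term. We show that another classical form of negative dependence, negative regression dependence (NRD), gives the rates of the independent case without any mixing or covariance assumption. The main result is a Bernstein inequality, with the optimal variance constant, for sums of arbitrary bounded functions of real NRD variables. The functions need not be monotone, and the inequality is false under negative association. For identically distributed NRD variables we deduce a Dvoretzky–Kiefer–Wolfowitz type inequality. If the density is positive and has a bounded derivative near the quantile, we obtain Kiefer's remainder $O((\log\log n/n)^{3/4})$. Under strict stationarity we prove Donsker's theorem. We also prove the bounded differences inequality for monotone functions of real NRD variables, up to a logarithmic factor in the exponent.

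**Keywords** Quantile · Bahadur representation · Negative regression dependence · Bernstein inequality · Empirical process

## 1 Introduction

Consider random variables $\{X_n,n\ge1\}$ with a common distribution function $F$, and put
$$Q_p=F^{-1}(p)=\inf\{x:F(x)\ge p\},\qquad F_n(x)=\frac1n\sum_{i=1}^nI[X_i\le x],\qquad 0<p<1 .$$
Dielman et al. (1994) and Dudek and Kuczmaszewska (2024) compare eight estimators $E_1,\dots,E_8$ of $Q_p$, built from the order statistics $X_{(k)}$ of $X_1,\dots,X_n$. We treat them together. Throughout, $\hat Q_{n,p}$ is any statistic such that
$$X_{(k)}\le \hat Q_{n,p}\le X_{(l)}\quad\text{for some }k,l\text{ with }|k-np|\le2,\ |l-np|\le 2. \tag{1}$$
All eight estimators satisfy (1). With $f=F'$, the remainder in the representation of Bahadur (1966) is
$$R_n(p)=\hat Q_{n,p}-Q_p+\frac{F_n(Q_p)-p}{f(Q_p)} .$$
For independent observations its exact order is given by
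$$a_n=n^{-3/4}(\log\log n)^{3/4},\qquad b_n=n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$

**Theorem 1** (Kiefer (1967, 1970)) *Let the $X_n$ be independent and uniform on $(0,1)$, and let $\hat Q_{n,p}=F_n^{-1}(p)$. Then $\limsup_n|R_n(p)|/a_n$ and $\limsup_n\sup_p|R_n(p)|/b_n$ are almost surely finite and positive.*

For negatively associated (NA) samples, in the sense of Joag-Dev and Proschan (1983), the representation was studied by Ling (2008), Xing and Yang (2011) and Xu et al. (2013). Dudek and Kuczmaszewska (2024) obtain the remainder $O(n^{-3/4+\delta})$ under $\varphi$- and $\rho$-mixing rate conditions, but only $O(n^{-1/2+\delta})$ under NA. The latter bound exceeds the linear term.

The difficulty is that $R_n(p)$ depends on the number of observations in a short interval. The indicator of an interval is not monotone, while negative dependence is a statement about monotone functions. Writing the indicator as a difference of two monotone functions loses its small variance. The usual remedy, for dependence of either sign, is to assume a rate of decay of the covariances; see Shao and Yu (1996) and Douge (2022) for the positive case. We show that no rate is needed under the following condition.

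**Definition 1** (Lehmann (1966) for pairs; Dubhashi and Ranjan (1998)) A family $X_1,\dots,X_n$ is *negatively regression dependent* (NRD) if, for all disjoint nonempty index sets $A$ and $J$, the vector $X_A=(X_i)_{i\in A}$ is stochastically decreasing in $X_J$. Precisely, there are a regular conditional law $P_x$ of $X_A$ given $X_J=x$ and a Borel set $D$ with $P(X_J\in D)=1$ such that
$$\int\psi\,dP_x\ge\int\psi\,dP_{x'}$$
for all $x\le x'$ in $D$ and all bounded, coordinatewise nondecreasing Borel functions $\psi$. A sequence is NRD if all its finite subfamilies are.

**Remark 1** If $X$ is NRD, then so are $-X$, its subfamilies, and almost all its conditional laws given $X_J$. Conditioning on $X_i$ and using Chebyshev's inequality for monotone functions gives
$$\operatorname{Cov}\big(u(X_i),\psi(X_j,j\ne i)\big)\le0 \tag{2}$$
for bounded nondecreasing $u,\psi$. By induction,
$$E\prod_i d_i(X_i)\le\prod_iEd_i(X_i) \tag{3}$$
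for bounded nonnegative $d_i$ that are all nondecreasing or all nonincreasing.

**Example 1** A nonsingular Gaussian vector with nonpositive correlations is NRD. Indeed, its covariance matrix satisfies $\Sigma_{JJ}^{-1}\ge0$ entrywise, so the regression matrix $\Sigma_{AJ}\Sigma_{JJ}^{-1}$ is nonpositive. This covers stationary sequences with correlations $-r_k$, for any $r_k\ge0$ with $\sum_{k\ge1}r_k<1/2$, and their strictly increasing transforms.

**Example 2** Independent variables with log-concave densities or mass functions, conditioned on their sum, are NRD by the monotonicity theorem of Efron (1965). Special cases are multinomial and multivariate hypergeometric vectors and uniform spacings. Occupancy numbers of independently thrown balls are also NRD (Dubhashi and Ranjan (1998)).

NA does not imply NRD, and Su and Hu (2026) give further counterexamples separating NRD from related notions. We use no implication between NRD and NA.

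Inequality (3) gives exponential bounds for sums of functions that are monotone in the same direction. To go further, Dubhashi and Ranjan (1998, Proposition 31) stated a bounded differences inequality for monotone functions of NRD variables. Garbe and Vondrák (2018) found the proof to be flawed and proved the inequality for $\{0,1\}$-valued variables, also without monotonicity. This extended work of Pemantle and Peres (2014). Every function of one binary variable is monotone, so the difficulty with intervals does not arise in that setting.

Our first aim is to prove that, for real NRD variables and **arbitrary** Borel functions $g_i$ with values in $[0,b]$,
$$P\Big(\sum_i\big(g_i(X_i)-Eg_i(X_i)\big)\ge t\Big)\le\exp\Big(-\frac{t^2}{4\sum_i\operatorname{Var}g_i(X_i)+4bt}\Big).$$
This is done in Section 2. There we also prove the inequality of Dubhashi and Ranjan for real variables and equal difference bounds, with a logarithmic loss.

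Our second aim is to recover the theory of the independent case. Section 3 gives both of Kiefer's rates for identically distributed NRD sequences with a locally smooth positive density. Section 4 gives Donsker's theorem for stationary NRD sequences. We know of no earlier result giving these conclusions from a qualitative negative dependence condition alone.

## 2 Inequalities for functions of the sample

We begin with the variance. The proof is a Perron–Frobenius argument on the cone of monotone functions. Schriever (1983) used this cone in a similar way for a single pair of variables.

**Theorem 2** *Suppose that every pair $(X_i,X_j)$, $i\neq j$, is NRD. Then for all Borel functions $g_i$ with $Eg_i^2(X_i)<\infty$,*
$$\operatorname{Var}\sum_{i=1}^ng_i(X_i)\le2\sum_{i=1}^n\operatorname{Var}g_i(X_i). \tag{4}$$

**Proof** Let $\mathcal H$ be the Hilbert space of $n$-tuples $g=(g_i)$ with $Eg_i(X_i)=0$ and $\|g\|^2=\sum_iEg_i^2(X_i)<\infty$. Define
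$$(Tg)_i(X_i)=-\sum_{j\ne i}E\big(g_j(X_j)\mid X_i\big).$$
The operator $T$ is bounded and self-adjoint, and
$$\operatorname{Var}\sum_ig_i(X_i)=\|g\|^2-\langle Tg,g\rangle. \tag{5}$$
Hence its spectrum lies in $(-\infty,1]$.

Let $\mathcal K\subset\mathcal H$ be the cone of tuples of bounded nondecreasing functions. The assumption gives $T\mathcal K\subset\mathcal K$. Chebyshev's inequality gives $\langle u,v\rangle\ge0$ for $u,v\in\mathcal K$. So the spectral measure $\sigma_u$ of any $u\in\mathcal K$ satisfies
$$\int s^{2k+1}\,\sigma_u(ds)=\langle T^{2k+1}u,u\rangle\ge0,\qquad k\ge0 .$$
The contribution of $[-1,1]$ to this integral is at most $\|u\|^2$. If $\sigma_u$ charged $(-\infty,-1)$, the integral would therefore tend to $-\infty$.

Thus the spectral projection on $(-\infty,-1)$ vanishes on $\mathcal K$. Since $\mathcal K-\mathcal K$ is dense in $\mathcal H$, that projection is zero. Hence $\langle Tg,g\rangle\ge-\|g\|^2$, and (5) gives (4). □

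To obtain an exponential bound we need (4) for exponentially tilted laws, to which Theorem 2 does not apply directly. We represent a tilted law as a mixture of less tilted conditional laws.

For a probability measure $\nu$ on $\mathbb R^n$, let $\kappa(\nu)$ be the least $\kappa\ge0$ such that
$$\operatorname{Var}_\nu\sum_iu_i(x_i)\le\kappa\sum_i\operatorname{Var}_\nu u_i(x_i)$$
for all square integrable $u_i$. Always $\kappa(\nu)\le n$. It suffices to test a countable family of step functions, so $\kappa$ is measurable. For every centered $H\in L^2(\nu)$,
$$\sum_i\|E_\nu(H\mid x_i)\|_2^2\le\kappa(\nu)\|H\|_2^2. \tag{6}$$
To see this, put $u_i=E_\nu(H\mid x_i)$ and apply the Cauchy–Schwarz inequality to $\sum_i\|u_i\|_2^2=E_\nu(H\sum_iu_i)$.

A bound on $\kappa$ for all conditional laws is the *spectral independence* of Anari et al. (2020). The random marking used below comes from Chen et al. (2021) and Chen and Eldan (2022). The resulting quadratic recursion is of the trickle-down type of Oppenheim (2018) and Anari et al. (2024).

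**Lemma 1** *Let $\mu$ be the law of an NRD vector, let $g_i:\mathbb R\to[0,b]$ be Borel, and put $S(x)=\sum_ig_i(x_i)$. Let $\mu_\lambda$ be the probability measure proportional to $e^{\lambda S}\mu$. Then*
$$\kappa(\mu_\lambda)\le\frac2{1-2b\lambda},\qquad0\le\lambda<\frac1{2b}.$$

**Proof** Regard conditional laws as measures on $\mathbb R^n$ with some constant coordinates, and put
$$c(\lambda)=\max_{J\subset\{1,\dots,n\}}\ \operatorname*{ess\,sup}_{x_J}\ \kappa\big(\mu_\lambda(\cdot\mid x_J)\big),$$
where $J$ may be empty. All $\mu_\lambda$ have the same null sets. By Remark 1 and Theorem 2, $c(0)\le2$.

Take $\varepsilon>0$ with $\eta=nb\varepsilon\le1/2$. Constants in the $O(\cdot)$ terms below depend only on $n$ and $b$. Fix $J$ and a value $x_J$ outside a null set, and let $Y$ have the law $\nu=\mu_{\lambda+\varepsilon}(\cdot\mid x_J)$.

Given $Y$, mark the indices independently, marking $i$ with probability
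$$\alpha_i=1-e^{-\varepsilon g_i(Y_i)}\le b\varepsilon .$$
The set $A$ of marked indices satisfies
$$\pi_B:=P(A=B\mid Y)=e^{-\varepsilon S(Y)}\prod_{i\in B}\big(e^{\varepsilon g_i(Y_i)}-1\big).$$
The product depends only on $Y_B$. Hence, given $\mathcal G=\sigma(A,Y_A)$, the law of $Y$ is $\mu_\lambda$ conditioned on the coordinates in $J\cup A$.

Let $H=\sum_iu_i(Y_i)$, where the summands are bounded and centered and $\sum_i\operatorname{Var}u_i(Y_i)=1$. By the preceding observation,
$$E\operatorname{Var}(H\mid\mathcal G)\le c(\lambda)\sum_iE\operatorname{Var}(u_i(Y_i)\mid\mathcal G)\le c(\lambda). \tag{7}$$
With the convention $0/0=0$, the rest of the variance is
$$\operatorname{Var}E(H\mid\mathcal G)=\sum_BE\,\frac{\big(E(H\pi_B\mid Y_B)\big)^2}{E(\pi_B\mid Y_B)}. \tag{8}$$
We bound its terms according to the size of $B$.

- Since $1-\eta\le\pi_\emptyset\le1$ and $EH=0$, the term $B=\emptyset$ is at most $2\eta^2\|H\|_2^2$.
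- By the Cauchy–Schwarz inequality, the terms with $|B|\ge2$ sum to at most $E\big(H^2P(|A|\ge2\mid Y)\big)\le\eta^2\|H\|_2^2$.
- We have $\pi_{\{i\}}=\alpha_iq_i$, where $\alpha_i$ depends only on $Y_i$ and $1-\eta\le q_i\le1$. So the term $B=\{i\}$ is at most
$$\frac{b\varepsilon}{1-\eta}\Big(\|E(H\mid Y_i)\|_2+\eta\|H\|_2\Big)^2 .$$

By (6) and $\|H\|_2^2\le\kappa(\nu)\le n$, the sum (8) is at most $b\varepsilon\kappa(\nu)^2+O(\varepsilon^2)$. Add (7) and take the supremum over $H$:
$$\kappa(\nu)\le c(\lambda)+b\varepsilon\kappa(\nu)^2+O(\varepsilon^2).$$
Since $\kappa(\nu)\le n$, this first gives $\kappa(\nu)\le c(\lambda)+O(\varepsilon)$. Substituting that bound on the right yields
$$c(\lambda+\varepsilon)\le c(\lambda)+b\varepsilon c(\lambda)^2+O(\varepsilon^2).$$

The map $y\mapsto y+b\varepsilon y^2$ is increasing on $[0,\infty)$. Hence $c(k\varepsilon)$ is bounded by the Euler scheme, with local errors $O(\varepsilon^2)$, for the equation $y'=by^2$, $y(0)=2$. On compact subintervals of $[0,1/(2b))$ this scheme converges to $2/(1-2b\lambda)$. Taking $\varepsilon=\lambda/k$ and letting $k\to\infty$ completes the proof. □

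**Theorem 3** *Let $X_1,\dots,X_n$ be NRD, and let each Borel function $g_i$ take values in an interval of length $b$. Put $S=\sum_ig_i(X_i)$ and $V=\sum_i\operatorname{Var}g_i(X_i)$. Then*
$$\log Ee^{\lambda(S-ES)}\le\frac{V\lambda^2}{1-2b\lambda},\qquad0\le\lambda<\frac1{2b}, \tag{9}$$
*and for all $t>0$,*
$$P(S-ES\ge t)\le\exp\Big(-\frac{t^2}{4V+4bt}\Big). \tag{10}$$

**Proof** We may assume $0\le g_i\le b$ and $V>0$. Let a subscript $\lambda$ refer to $\mu_\lambda$, and put $v(\lambda)=\sum_i\operatorname{Var}_\lambda g_i$. Differentiation gives
$$v'(\lambda)=\operatorname{Cov}_\lambda\Big(\sum_i(g_i-E_\lambda g_i)^2,\ S\Big).$$
Both arguments are sums of functions of single coordinates, and $\operatorname{Var}_\lambda\big((g_i-E_\lambda g_i)^2\big)\le b^2\operatorname{Var}_\lambda g_i$. The Cauchy–Schwarz inequality and Lemma 1 give
$$v'(\lambda)\le b\,\kappa(\mu_\lambda)v(\lambda)\le\frac{2b}{1-2b\lambda}v(\lambda).$$
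Therefore $v(\lambda)\le V/(1-2b\lambda)$.

The left side $\Lambda(\lambda)$ of (9) satisfies $\Lambda(0)=\Lambda'(0)=0$ and
$$\Lambda''(\lambda)=\operatorname{Var}_\lambda S\le\kappa(\mu_\lambda)v(\lambda)\le\frac{2V}{(1-2b\lambda)^2}.$$
Thus $\Lambda'(\lambda)\le2V\lambda/(1-2b\lambda)$, which implies (9). Markov's inequality with $\lambda=t/(2V+2bt)$ gives (10). □

Applying (10) to $g_i$ and $-g_i$, we obtain for $y>0$
$$P\big(|S-ES|>2\sqrt{Vy}+4by\big)\le2e^{-y}. \tag{11}$$

**Remark 2** The constant 2 in (4) and the coefficient of $V$ in (10) are optimal. Take independent pairs $(U_j,1-U_j)$ with $U_j$ uniform, and let $g_i(u)=I[1/4<u<3/4]$. This family is NRD, $S$ is twice a binomial variable, and $\operatorname{Var}S=2V$. By the central limit theorem, $4V$ cannot be replaced by $cV$ with $c<4$, whatever the coefficient of $bt$.

**Example 3** Under NA, inequalities (4) and (10) fail for every choice of constants. Let $\xi_1,\dots,\xi_n$ be jointly Gaussian and standard, with correlations $-1/n$. Let $\theta$ be an independent standard normal variable, put $\delta=n^{-1/2}$, and define
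$$X_i=\xi_i+\delta a\sin(\xi_i/\delta),\qquad a=\tfrac12\tanh\theta .$$
Then $\partial X_i/\partial\xi_i\ge1/2$ and $|\partial X_i/\partial\theta|\le\delta\,\partial X_i/\partial\xi_i$.

Let $\Phi$ and $\Psi$ be smooth nondecreasing functions, with bounded derivatives, of disjoint groups of the $X_i$. View them as functions of $(\xi,\theta)$. The Gaussian interpolation formula, used as in Pitt (1982), expresses $\operatorname{Cov}(\Phi,\Psi)$ as an average over pairs of points $w,w'$ of
$$-\frac1n\Big(\sum_i\partial_{\xi_i}\Phi(w)\Big)\Big(\sum_j\partial_{\xi_j}\Psi(w')\Big)+\partial_\theta\Phi(w)\,\partial_\theta\Psi(w').$$
This is nonpositive because $\delta^2=1/n$. Hence $X$ is NA.

For $g(x)=\cos(x/\delta)$, as $n\to\infty$,
$$E(g(X_i)\mid\theta)\to\frac1{2\pi}\int_0^{2\pi}\cos(u+a\sin u)\,du .$$
The limit is not constant, since its derivative at $a=0$ is $-1/2$. Thus $\operatorname{Var}\sum_ig(X_i)\ge cn^2$ for some $c>0$ and all large $n$, whereas $V\le n$.

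We next consider functions that are not sums. The proof uses the chain rule for relative entropy and Herbst's argument.

**Theorem 4** *Let $X=(X_1,\dots,X_n)$ be NRD. Let $G$ be a coordinatewise nondecreasing Borel function that changes by at most 1 when one coordinate is changed. Then for $t>0$,*
$$P\big(|G(X)-EG(X)|\ge t\big)\le2\exp\Big(-\frac{2t^2}{n(2+\log n)}\Big).$$

**Proof** Write $\mathcal D$ for relative entropy. If $\ell=\log(d\nu/d\mu)$ takes values in an interval of length $\lambda$, then
$$\mathcal D(\nu\|\mu)\le\lambda^2/8, \tag{12}$$
because Hoeffding's lemma gives $0=\log E_\nu e^{-\ell}\le-E_\nu\ell+\lambda^2/8$.

Fix $\lambda>0$. Let $\mu$ be a conditional law of $X$ with $m$ coordinates left free, and let $\nu$ be the probability measure proportional to $e^{\lambda G}\mu$. Let $k_m$ be the essential supremum of $\mathcal D(\nu\|\mu)$ over such conditionings. It is finite because $G$ is bounded, and $k_1\le\lambda^2/8$ by (12).

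Let $m\ge2$. For a free index $i$, the marginals satisfy $\nu_i=h_i\mu_i$, where
$$h_i(y)=E_\mu(e^{\lambda G}\mid x_i=y)/E_\mu e^{\lambda G}.$$
For $y<y'$ in a set of full measure we have $h_i(y')\le e^\lambda h_i(y)$. Indeed, replacing $y$ by $y'$ raises $G$ by at most 1, and it lowers the conditional law of the other coordinates stochastically.

On this set put $\tilde d_i(y)=\inf_{z\le y}h_i(z)$ and $d_i=\tilde d_i/E_\mu\tilde d_i$. Then $d_i$ is a nonincreasing probability density with respect to $\mu_i$, and $\tilde d_i\le h_i\le e^\lambda\tilde d_i$. By (12),
$$\mathcal D(\nu_i\|\mu_i)=E_\nu\log d_i+\mathcal D(\nu_i\|d_i\mu_i)\le E_\nu\log d_i+\lambda^2/8 .$$
The entropy inequality and (3) give
$$\sum_iE_\nu\log d_i\le\mathcal D(\nu\|\mu)+\log E_\mu\prod_id_i\le\mathcal D(\nu\|\mu).$$

By the chain rule, $\mathcal D(\nu\|\mu)\le\mathcal D(\nu_i\|\mu_i)+k_{m-1}$ for each free $i$. Averaging over $i$ gives $(1-1/m)k_m\le k_{m-1}+\lambda^2/8$, that is,
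$$\frac{k_m}m\le\frac{k_{m-1}}{m-1}+\frac{\lambda^2}{8(m-1)} .$$
Hence $k_n\le K\lambda^2$ with $K=n(2+\log n)/8$.

For $\Lambda(\lambda)=\log Ee^{\lambda(G-EG)}$ we have $k_n=\lambda^2(\Lambda(\lambda)/\lambda)'$, so $\Lambda(\lambda)\le K\lambda^2$. Markov's inequality gives the upper tail. For the lower tail, apply this to the vector $-X$ and the function $x\mapsto-G(-x)$. □

**Remark 3** Theorem 4 falls short of the bound for independent variables by the factor $2+\log n$. We do not know whether this factor can be removed.

## 3 Strong consistency and Bahadur representation

From now on the $X_i$ are NRD with common distribution function $F$. Stationarity is not assumed in this section.

We first pass to uniform marginals. Take independent uniform variables $W_i$, independent of the sample, and put
$$U_i=F(X_i-)+W_i\big(F(X_i)-F(X_i-)\big).$$
Then $U_i$ is uniform, and $X_i=F^{-1}(U_i)$ almost surely. The $U_i$ are NRD. Indeed, conditioning on $U_J=u$ affects the other coordinates only through $X_J=(F^{-1}(u_j))_{j\in J}$, and $U_i$ is nondecreasing in $X_i$ for fixed $W_i$.

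For $s\in[0,1]$ and a closed interval $\Delta\subset[0,1]$, put
$$Z_n(s)=\sum_{i=1}^n\big(I[U_i\le s]-s\big),\qquad\omega_n(\Delta)=\sup_{s,t\in\Delta}|Z_n(t)-Z_n(s)| .$$
Then $n(F_n(x)-F(x))=Z_n(F(x))$.

**Lemma 2** *There is an absolute constant $C_0$ such that, for every interval $\Delta$ of length at most $h$, every $N\ge1$ and every $x\ge1$,*
$$P\Big(\max_{n\le N}\omega_n(\Delta)>C_0\big(\sqrt{Nhx}+x\big)\Big)\le e^{-x}.$$

**Proof** We may take $\Delta=[s_0,s_0+h]$. Put $M=Nh$. For $z=(a,t)\in[0,1]^2$ define
$$B(z)=\#\{i\le aN:\ s_0<U_i\le s_0+th\},\qquad\bar B(z)=B(z)-EB(z).$$
It suffices to bound $\sup_z|\bar B(z)|$.

Let $L\ge0$ be the least integer with $M2^{-L}\le2x$. Then $2^L\le\max(1,M/x)\le N$. Suppose that $l\le L$ and that $z'\le z$ differ by at most $2^{-l}$ in each coordinate. Then $B(z)-B(z')$ is a sum of indicator functions of the individual $U_i$, and
$$E\big(B(z)-B(z')\big)\le h(N2^{-l}+1)+hN2^{-l}\le3M2^{-l}. \tag{13}$$

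Let $z_l$ be $z$ with both coordinates rounded down to multiples of $2^{-l}$, and let $z_{-1}=(0,0)$. At level $l$ there are at most $4^{l+1}$ increments $\bar B(z_l)-\bar B(z_{l-1})$. Apply (11) to each of them with $b=1$, $V\le3M2^{-l}$ and $y_l=x+3(l+1)$. The total exceptional probability is at most
$$2\sum_{l\ge0}4^{l+1}e^{-y_l}\le e^{-x}.$$
Outside the exceptional event, for all $z$,
$$|\bar B(z_L)|\le\sum_{l=0}^L\Big(2\sqrt{3M2^{-l}y_l}+4y_l\Big)\le C\big(\sqrt{Mx}+x(L+1)^2\big).$$
Moreover, $x(L+1)^2\le Cx2^{L/2}\le C(x+\sqrt{Mx})$.

Finally, $B$ is nondecreasing in both coordinates. By (13), passing from the grid of level $L$ to the whole square adds at most $3M2^{-L}\le6x$. □

**Theorem 5** *For every $\varepsilon\in(0,2)$ there is a constant $C_\varepsilon$ such that, for all identically distributed NRD variables $X_1,\dots,X_n$ and all $t>0$,*
$$P\Big(\sup_x|F_n(x)-F(x)|>t\Big)\le C_\varepsilon e^{-(2-\varepsilon)nt^2}.$$

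**Proof** We may assume $2nt^2\ge1$. Choose $\eta\in(0,1)$ with $2(1-\eta)^2\ge2-\varepsilon$. Then choose an integer $r$ such that $h=1/r$ satisfies $C_0(\sqrt{2h}+2h/\eta)\le\eta$.

By (3), Hoeffding's inequality holds for each $Z_n(s)$. Hence $\max_j|Z_n(j/r)|\le(1-\eta)nt$ outside an event of probability at most $2re^{-(2-\varepsilon)nt^2}$.

If $h\le\eta t$, monotonicity of the empirical distribution function then gives $\sup|Z_n|\le nt$. If $h>\eta t$, apply Lemma 2 with $x=2nt^2$ to the $r$ grid intervals. Outside a further event of probability at most $re^{-2nt^2}$, each oscillation is at most $C_0nt(\sqrt{2h}+2t)\le\eta nt$. Again $\sup|Z_n|\le nt$. □

**Theorem 6** *Let $\{X_n\}$ be identically distributed and NRD, and let $\hat Q_{n,p}$ satisfy (1). Suppose that, in a neighborhood of $Q_p$, $F$ has a positive density $f$ with a bounded derivative. There are constants $c,C>0$, depending only on $F$ and $p$, with the following property. For $1\le x\le cN$, with probability at least $1-2e^{-x}$,*
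$$\max_{N/2\le n\le N}|\hat Q_{n,p}-Q_p|\le C\Big(\frac xN\Big)^{1/2},\qquad\max_{N/2\le n\le N}|R_n(p)|\le C\Big(\frac xN\Big)^{3/4}. \tag{14}$$
*Only $X_1,\dots,X_N$ are needed for (14). For an infinite sequence, almost surely $\hat Q_{n,p}-Q_p=O\big((\log\log n/n)^{1/2}\big)$ and*
$$\hat Q_{n,p}=Q_p-\frac{F_n(Q_p)-p}{f(Q_p)}+O\big(n^{-3/4}(\log\log n)^{3/4}\big). \tag{15}$$

**Proof** Let $u$ be the $k$-th order statistic of $U_1,\dots,U_n$, where $|k-np|\le2$. Even if there are ties,
$$Z_n(u-)\le k-nu\le Z_n(u). \tag{16}$$
Thus $n|u-p|\le2+\sup|Z_n|$. Apply Lemma 2 to $[0,1]$ with $1\le x\le N$. With probability at least $1-e^{-x}$,
$$|u-p|<\delta:=C_1\sqrt{x/N} \tag{17}$$
simultaneously for all $N/2\le n\le N$, all $p$ and all such $k$. Here $C_1$ is an absolute constant.

Put $\Delta_p=[p-\delta,p+\delta]\cap[0,1]$. By (16) and (17),
$$|n(u-p)+Z_n(p)|\le2+\omega_n(\Delta_p). \tag{18}$$
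Apply Lemma 2 to $\Delta_p$. Outside a further event of probability $e^{-x}$, the right side of (18) is at most $CN^{1/4}x^{3/4}$ for all $n\le N$.

If $c$ is small enough, $F^{-1}$ has a bounded second derivative on $\Delta_p$. Hence
$$X_{(k)}=F^{-1}(u)=Q_p+\frac{u-p}{f(Q_p)}+O(\delta^2). \tag{19}$$
We have $Z_n(p)/n=F_n(Q_p)-p$ and $\delta^2\le C_1^2(x/N)^{3/4}$. So (17)–(19) prove (14) for every $X_{(k)}$ with $|k-np|\le2$, and then for $\hat Q_{n,p}$ by (1).

For the almost sure statements take $N=2^j$ and $x=2\log j$, and apply the Borel–Cantelli lemma. □

**Theorem 7** *Let $\{X_n,n\ge1\}$ be identically distributed and NRD, let $\hat Q_{n,p}$ satisfy (1), and let $0<p_0<p_1<1$. Suppose that $F$ has a positive density with a bounded derivative in a neighborhood of $[Q_{p_0},Q_{p_1}]$. Then almost surely*
$$\sup_{p_0\le p\le p_1}|R_n(p)|=O\big(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}\big).$$

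**Proof** Let $N=2^j$ and $\delta=C_1\sqrt{2\log j/N}$. Almost surely, for all large $j$, relations (17) and (18) hold for all $p$ and all $N/2\le n\le N$.

Every $\Delta_p$ lies in one of the intervals $[(i-1)\delta,(i+2)\delta]\cap[0,1]$, $0\le i\le1/\delta$. For large $j$ there are at most $N$ of them. Apply Lemma 2 to each with $x=2\log N$. The exceptional probabilities total at most $1/N$, which is summable in $j$. Thus almost surely
$$\max_{n\le N}\sup_p\omega_n(\Delta_p)=O\big(\sqrt{N\delta\log N}+\log N\big)=O(Nb_N).$$
Expansion (19) is uniform on $[p_0,p_1]$, so (18) gives the result. □

**Remark 4** Independent sequences are NRD, so Theorem 1 shows that the rate in (15) cannot be improved. For the uniform distribution (19) is exact. The proof of Theorem 7 then covers the whole range $0<p<1$, where its rate is also optimal by Theorem 1.

**Remark 5** Under the assumptions of Theorem 6, any two of $E_1,\dots,E_8$ differ by only $O(\log n/n)$ almost surely. Split $[0,1]$ into $\lfloor n/(24\log n)\rfloor$ equal intervals. By (10), each contains none of $U_1,\dots,U_n$ with probability at most $n^{-3}$. So all spacings of $U_1,\dots,U_n$ are almost surely $O(\log n/n)$, and $F^{-1}$ is Lipschitz near $p$.

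## 4 Asymptotic normality

The next proof combines the preceding inequalities with the covariance comparison of Newman (1984) and the form of Stein's method used by Bolthausen (1982).

**Theorem 8** *Let $\{X_n,n\ge1\}$ be strictly stationary and NRD. Then $\sqrt n(F_n-F)$ converges weakly, in the supremum norm, to a centered Gaussian process with covariance*
$$\Gamma(x,y)=F(x\wedge y)-F(x)F(y)+\sum_{k\ge2}\big(c_k(x,y)+c_k(y,x)\big),$$
*where $c_k(x,y)=\operatorname{Cov}(I[X_1\le x],I[X_k\le y])\le0$ and the series converges. If, in addition, the assumptions of Theorem 6 hold, then*
$$\sqrt n(\hat Q_{n,p}-Q_p)\xrightarrow{d}N\Big(0,\frac{\Gamma(Q_p,Q_p)}{f(Q_p)^2}\Big),\qquad0\le\Gamma(Q_p,Q_p)\le p(1-p).$$

**Proof** The sequence $\{U_n\}$ is stationary, and it suffices to treat $Z_n/\sqrt n$.

Apply Lemma 2 with $x=2\log r$ to the $r\ge2$ intervals of an equal partition of $[0,1]$. With probability at least $1-1/r$, the oscillation of $Z_n/\sqrt n$ on each of them is at most
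$$C_0\big(\sqrt{2\log r/r}+2\log r/\sqrt n\big).$$
This proves asymptotic equicontinuity.

For the finite-dimensional distributions, consider finite sums
$$g(u)=\sum_r\beta_r(I[u\le s_r]-s_r),\qquad w(u)=\sum_r|\beta_r|I[u>s_r].$$
Both $w+g$ and $w-g$ are nondecreasing. Put $Y_j=g(U_j)$ and $\gamma_k=-\operatorname{Cov}(w(U_1),w(U_{1+k}))$ for $k\ge1$. By (2), $\gamma_k\ge0$. Since $\operatorname{Var}\sum_{j\le n}w(U_j)\ge0$ for all $n$, we have $2\sum_k\gamma_k\le\operatorname{Var}w(U_1)$. In particular, the series defining $\Gamma$ converges.

Let $H$ be a real $L$-Lipschitz function of $\sum_{l\in B}Y_l$, where $j\notin B$. The functions $L\sum_{l\in B}w(U_l)\pm H$ are nondecreasing. Apply (2) to them and to $(w\pm g)(U_j)$, and add the four inequalities in pairs. This gives
$$|\operatorname{Cov}(Y_j,H)|\le L\sum_{l\in B}\gamma_{|l-j|}. \tag{20}$$
Thus $\sigma^2=EY_1^2+2\sum_{k\ge1}EY_1Y_{1+k}$ converges absolutely.

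Fix $m\ge1$. With all indices in $\{1,\dots,n\}$, put
$$T=\frac1{\sqrt n}\sum_jY_j,\qquad T_j=\frac1{\sqrt n}\sum_{l:\,|l-j|\le m}Y_l,\qquad A_n=\frac1n\sum_{j,l:\,|l-j|\le m}Y_jY_l,$$
and let $\chi_n(t)=Ee^{itT}$. Insert the expansion
$$e^{itT}=e^{it(T-T_j)}+itT_je^{itT}+O(t^2T_j^2)$$
into $\chi_n'(t)=in^{-1/2}\sum_jE(Y_je^{itT})$. Apply (20) to the real and imaginary parts of the first term. We obtain
$$\chi_n'(t)=-tE(A_ne^{itT})+O\Big(|t|\sum_{k>m}\gamma_k\Big)+O\big(t^2m^2n^{-1/2}\big), \tag{21}$$
with constants depending only on $g$.

Let $M=(4m+2)\sup|g|$. Then $nA_n$ is the difference of $nA_n+M\sum_jw(U_j)$ and $M\sum_jw(U_j)$. Both are nondecreasing functions of the sample, with one-coordinate differences bounded independently of $n$. Theorem 4 therefore gives $E|A_n-EA_n|\to0$. Also, by (20),
$$\limsup_n|EA_n-\sigma^2|\le2\sum_{k>m}\gamma_k .$$

Letting $n\to\infty$ and then $m\to\infty$ in (21) shows that $\chi_n'(t)+\sigma^2t\chi_n(t)\to0$ uniformly on bounded sets. Since $\chi_n(0)=1$, it follows that $\chi_n(t)\to e^{-\sigma^2t^2/2}$. The Cramér–Wold device completes the proof of weak convergence. The statement on $\hat Q_{n,p}$ follows from (15). □
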